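# The Price of Estimating Individual-level Effect Curves Before the Tree in Continuous Dose Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dosage tree can be learned in two steps: estimate one effect curve per patient, then search for the tree that maximizes the sum of the curves. With finitely many treatments, this order costs nothing in rate. In this paper, we determine what it costs with a continuous dose. We find, up to constants, the minimax error of curves computed before the leaves are specified, as a function of the leaf probabilities. No estimator improves on a kernel smoother with one bandwidth for all leaves. For a $\beta$-smooth dose response, the worst-case price is a drop from $n^{-\beta/(2\beta+1)}$ to $n^{-\beta/(2\beta+2)}$. We also find the sharp regret rate for choosing doses from a finite grid, which shows the same drop. The loss persists for polynomial-time estimators and axis-aligned trees on high-dimensional covariates, unless juntas can be detected in fixed polynomial time. Finally, making the bandwidth a parameter of each leaf removes the loss up to logarithms and preserves the node updates of tree alternating optimization.

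## 1 Introduction

An individualized dosage rule maps a patient's characteristics to a dose. Decision trees are an attractive form for such rules, because each leaf describes a recognizable group of patients. The leaves can differ greatly in size, since a few common profiles may cover most patients while many rare profiles cover the rest.

Wang and Wang (2023) distinguish two ways to learn such a tree. A *tree-treatment* algorithm proposes subgroups and then estimates their dose responses. A *treatment-tree* algorithm does the estimation first. Their method, GoDoTree, is of the second kind. It estimates an individual-level effect curve $\hat\theta_i$ for every patient and then maximizes $\sum_i\hat\theta_i\{g(X_i)\}$ over trees $g$. This additive objective allows a non-greedy search by tree alternating optimization (TAO; Carreira-Perpiñán and Tavallali, 2018). For finitely many treatments, estimating first is harmless: one set of doubly robust scores serves every policy class (Athey and Wager, 2021; Zhou et al., 2023).

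With a continuous dose, estimation requires smoothing (Kennedy et al., 2017; Kallus and Zhou, 2018). Ai et al. (2024) observe from their regret bound that the bandwidth should be tuned jointly with the policy class, and they select one bandwidth for the whole policy. Bargagli-Stoffi et al. (2026) show that the usual marginal pseudo-outcome cannot distinguish subgroups, and they rebuild it in every candidate subgroup. These findings concern particular estimators. They leave open whether better curves, perhaps nonlinear in the data and borrowing across patients, could serve all subgroups at once. We therefore ask how much is necessarily lost by estimating the curves before the leaves.

The closest lower bounds we know are the bias-variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023), which concern a single estimator of a fixed target. Our question is also related to the plug-in property of Bickel and Ritov (2003), the pooled estimators of Banerjee et al. (2019), and the non-elicitability of the mode (Heinrich, 2014). Bounds on variance do not settle it, because a dose depends only on which sum is largest, and heavy-tailed curves might rank doses well while estimating them badly.

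We answer the question with matching upper and lower bounds. For example, with a twice-smooth dose response and a suitable power law for the leaf sizes, the optimal regret is $n^{-2/5}$ up to a logarithm. The best possible curves attain only $n^{-1/3}$, even when the search is handed the correct leaves. We then recover $n^{-2/5}$, up to logarithms and with unknown leaves, by a small change to the objective.

Section 2 studies the accuracy of summed curves. Section 3 gives the regret bounds, and Section 4 presents the modified tree search. We discuss limitations in Section 5. All proofs are in the Appendix.

## 2 Leaf-level Accuracy of Individual-level Effect Curves

### 2.1 Notation and Benchmark

We consider a single stage with independent and identically distributed data $Z_i=(X_i,A_i,Y_i)$, $i\le n$. Here $X_i$ contains the covariates, $A_i\in[0,1]$ is the dose, and $Y_i\in[-1,1]$ is a reward. Under consistency and no unmeasured confounding, $\mu(x,a)=E[Y\mid X=x,A=a]$ is the counterfactual outcome mean.

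Fix $\beta>0$, and put $s=\lceil\beta\rceil-1$ and $\alpha=\beta/(2\beta+1)$. Let $\mathcal H$ be the class of functions $f:[0,1]\to[-1,1]$ satisfying $|f^{(s)}(t)-f^{(s)}(u)|\le|t-u|^{\beta-s}$. The model $\mathcal P$ consists of randomized trials in which $X$ is uniform on $[0,1]^p$, $A$ is uniform and independent of $X$, and $\mu(x,\cdot)\in\mathcal H$ for every $x$. No smoothness in $x$ is assumed. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

A partition $\mathcal B=\{B_1,\dots,B_L\}$ of the covariate space has leaf probabilities $q_\ell=P(X\in B_\ell)$ and leaf values
$$\Theta_\ell(a)=E[\mu(X,a)1\{X\in B_\ell\}].$$
Fix a finite grid $\mathcal A_0\subset[0,1]$ of at least two doses that may be prescribed. Estimates $\hat\Theta_\ell$ and doses $\hat a_\ell\in\mathcal A_0$ are evaluated by
$$\mathrm{Err}(a)=\sum_\ell|\hat\Theta_\ell(a)-\Theta_\ell(a)|,\qquad \mathrm{Reg}=\sum_\ell\Big\{\max_{a\in\mathcal A_0}\Theta_\ell(a)-\Theta_\ell(\hat a_\ell)\Big\}.$$
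Standard arguments give the benchmark for tree-treatment algorithms.

**Proposition 2.1 (Known Leaves).** *Among procedures that are given $\mathcal B$, the minimax values of $E\,\mathrm{Err}(a)$ and $E\,\mathrm{Reg}$ over $\mathcal P$ are both of order*
$$R_n^*(q)=\sum_\ell q_\ell(1+nq_\ell)^{-\alpha}.$$
*The constants depend only on $\beta$ and, for the regret, on $\mathcal A_0$.*

The upper bound uses the following kernel. For $b\in(0,1]$, take an interval in $[0,1]$ of length $b$ that contains $a$, and let $P_0,\dots,P_s$ be its orthonormal Legendre polynomials. Set $K_{ba}(t)=\sum_kP_k(a)P_k(t)$ on this interval and zero elsewhere. The kernel reproduces polynomials of degree $s$, so
$$|K_{ba}|\le C/b,\qquad \int|K_{ba}|\le C,\qquad \Big|\int K_{ba}f-f(a)\Big|\le Cb^\beta\quad(f\in\mathcal H).\tag{1}$$

### 2.2 Minimax Error of Summed Curves

A *curve estimator* is any measurable, possibly randomized, map from the whole sample to real-valued functions $\hat\theta_1,\dots,\hat\theta_n$ of the dose. It may know $\beta$, the grid and the leaf probabilities, but it is not given the partition. Its leaf estimates are
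$$\hat\Theta_\ell(a)=\frac1n\sum_{i:X_i\in B_\ell}\hat\theta_i(a).$$
This covers the first step of GoDoTree with any working models, learned similarity kernels and patient-specific bandwidths.

**Theorem 2.2 (Minimax Error).** *Let $a\in[0,1]$ and $\max_\ell q_\ell\le2/3$. With the supremum taken over $P\in\mathcal P$ and partitions with probabilities $q$,*
$$\inf_{\hat\theta}\sup_{P,\mathcal B}E\,\mathrm{Err}(a)\ \asymp\ R_n(q):=\inf_{0<b\le1}\sum_\ell q_\ell\big\{b^\beta+(1+nbq_\ell)^{-1/2}\big\}.$$
*The constants depend only on $\beta$. The rate is attained by $\hat\theta_i(a)=Y_iK_{ba}(A_i)$ with a single bandwidth.*

Moving the infimum inside the sum gives the order of $R_n^*(q)$. Estimating first therefore costs as much as forcing all leaves to share a bandwidth. The cost is a constant factor if the leaves have comparable sizes or their number is bounded. In general it is polynomial.

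**Corollary 2.3 (Worst-case Price).** *Over the vectors $q$ in Theorem 2.2,*
$$\sup_q R_n(q)/R_n^*(q)\asymp n^{\beta/\{(2\beta+1)(2\beta+2)\}}.$$
*This order is attained by two large leaves and $\lfloor\sqrt n\rfloor$ small ones, with $R_n^*\asymp n^{-\beta/(2\beta+1)}$ and $R_n\asymp n^{-\beta/(2\beta+2)}$.*

## 3 Regret of Treatment-tree Algorithms

### 3.1 Leaves Specified After the Curves

On a given partition, the global maximizer of the additive objective assigns
$$\hat a_\ell=\operatorname*{arg\,max}_{a\in\mathcal A_0}\sum_{i:X_i\in B_\ell}\hat\theta_i(a),\tag{2}$$
with ties resolved toward the smaller dose. We now judge the curves only by these doses. They need not be consistent or have finite moments.

Let $\mathcal T(\tau,M)$ be the class of partitions satisfying
$$\sum_{\ell:q_\ell\le t}q_\ell\le Mt^\tau\quad\text{for all }t>0.$$
Leaf probabilities proportional to $\ell^{-1/(1-\tau)}$ are a typical example. Write $M_\tau=6/(1-2^{-\tau})$.

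**Theorem 3.1 (Minimax Regret).** *Fix $0<\tau<1/2$ and $M\ge M_\tau$. For doses selected by (2),*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P,\ \mathcal B\in\mathcal T(\tau,M)}E\,\mathrm{Reg}\ \asymp\ \rho_n:=n^{-\beta\tau/(\beta+\tau)}.$$
*For procedures that are given $\mathcal B$, the rate is $n^{-\min(\tau,\alpha)}$, multiplied by $\log n$ when $\tau=\alpha$.*

The two rates differ by a power of $n$ for every $\tau<1/2$. At $\tau=\alpha$, we have $\rho_n=n^{-\beta/(2\beta+2)}$.

The lower bound uses one known tree shape of height $O(\log n)$, whose splits are functions of the covariates revealed after the curves are fixed. It remains valid if this tree is pruned in any data-dependent way. The proof shows that curves which detect a narrow peak in a large leaf must place large weights on a few patients. At some smaller leaf size, one such patient then overturns the rest of the leaf.

A finite grid is natural for prescriptions, and each internal-node update of TAO also compares fixed doses. Some restriction of this kind is necessary for a regret bound. On a continuum, one could assign a distinct dose $a_I$ to every nonempty set $I$ of patients, arbitrarily close to any desired recommendation. Set $\hat\theta_i(a_I)=1/|I|$ for $i\in I$ and $-1$ for $i\notin I$, and set the curves to zero elsewhere. Then $\sum_{i\in I}\hat\theta_i$ is uniquely maximized at $a_I$. Such curves merely store the answers of a tree-treatment algorithm, and they remain subject to Theorem 2.2.

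### 3.2 Axis-aligned Trees on Observed Covariates

If the candidate trees are known and computation is unlimited, the first step can carry out the whole search itself. We next give evidence that no polynomial-time first step can avoid the loss.

A *$k$-junta* is a function $\{0,1\}^p\to\{-1,1\}$ that depends on at most $k$ coordinates. We count arithmetic operations and random draws at unit cost.

**Theorem 3.2 (Computational Barrier).** *Modify $\mathcal P$ so that $X$ is uniform on $\{0,1\}^p$ with $p=n^3$, and fix $0<\tau<1/2$. Suppose a curve estimator runs in time $T(n)$. Suppose also that, for every fixed $M$, its expected regret under (2) is $o(\rho_n)$, uniformly over $P\in\mathcal P$ and axis-aligned trees in $\mathcal T(\tau,M)$ of height at most $\log_2n$.*

*Then there is a test, using $n^2$ labelled uniform points of $\{0,1\}^p$ and time $O(nT(n)+n^5)$, with the following property. For every fixed $k$, it distinguishes independent fair labels from labels given by a nonconstant $k$-junta, with worst-case error probability tending to zero.*

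If $T$ is polynomial, the exponent of this running time does not depend on $k$. We know of no such test. The learning algorithms of Mossel et al. (2004) and Valiant (2015) have exponents linear in $k$, and the hardness of junta problems has been proposed as a basis for cryptography (Blum et al., 1993). If no such test exists, the barrier applies to GoDoTree whenever its working models are fitted in polynomial time.

## 4 Tree Search With Leaf-specific Bandwidths

TAO needs additivity only while the leaf parameters are held fixed. We can therefore make the bandwidth a leaf parameter and charge each leaf a fixed cost for it. The construction combines leafwise penalties (Scott and Nowak, 2006) with a linearized lower confidence bound (Wang et al., 2024).

In this section, $X$ has an arbitrary distribution, $\mu(x,\cdot)\in\mathcal H$, and the propensity density satisfies $\pi(a\mid x)\le C_\pi$. The working models are fitted on independent data and satisfy $|\hat\mu|\le1$ and $\hat\pi\ge1/C_\pi$. Put $r_n=\sup|(\hat\mu-\mu)(\hat\pi-\pi)|$, and define the doubly robust score
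$$\Gamma_i(a,b)=\int K_{ba}(t)\hat\mu(X_i,t)\,dt+K_{ba}(A_i)\frac{Y_i-\hat\mu(X_i,A_i)}{\hat\pi(A_i\mid X_i)}.$$

Let $\mathcal G$ contain the trees of height at most $h\ge1$ built from $N$ prespecified splits, with doses in $\mathcal A_0$. Put $\Lambda=\log\{4n^2|\mathcal A_0|(2N+1)^h\}$. Each leaf receives a dose $a$ and a bandwidth $b\in\{2^{-j}:0\le j\le\log_2n\}$. We maximize the sum over leaves of
$$W(B,a,b)=\frac1n\sum_{i:X_i\in B}\{\Gamma_i(a,b)-\lambda b^\beta\}-\frac{\lambda\Lambda}{nb^{\beta+1}}.\tag{3}$$

**Update at an internal node.** With the descendants fixed, the last term of (3) does not depend on the split. Each patient has one value for going left and one for going right, so the update is the same weighted classification problem as in GoDoTree.

**Update at a leaf.** The dose and the bandwidth are chosen together by maximizing (3).

> **Algorithm 1.** TAO with leaf-specific bandwidths
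> 1. Compute $\Gamma_i(a,b)$ for all patients, doses and bandwidths.
> 2. Initialize a tree with a pair $(a,b)$ at each leaf.
> 3. Update the internal nodes in turn, and then the leaves.
> 4. Collapse a subtree whenever this increases the objective.
> 5. Repeat steps 3 and 4 until the objective stops increasing.

Write $V(g)=E\mu\{X,g(X)\}$ for the value of a rule.

**Theorem 4.1 (Oracle Inequality).** *Let $n\ge2$, and fix $\lambda$ larger than a constant depending on $\beta$ and $C_\pi$. With probability at least $1-1/n$, the following holds for every fitted tree $\hat g$ whose objective is within $\eta$ of the maximum. For every $g\in\mathcal G$, with leaf probabilities $q_\ell$,*
$$V(g)-V(\hat g)\le C\sum_\ell\Big\{q_\ell^{1-\alpha}(\Lambda/n)^\alpha+\Lambda/n\Big\}+Cr_n+\eta.$$
*If the leaves of $g$ belong to $\mathcal T(\tau,M)$ and $\Lambda\le n/2$, then also*
$$V(g)-V(\hat g)\le C_{\tau,M}\,h\,(\Lambda/n)^{\min(\tau,\alpha)}\log n+Cr_n+\eta.$$

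In the setting of Theorem 3.2, we may take $r_n=0$ and $\Lambda=O(\log^2n)$. The maximizer of (3) then attains the known-leaves rate up to logarithms. The grid enters only through its logarithm, so it may be polynomially fine.

For comparison, take $\beta=2$ and $\tau=2/5$. A single-bandwidth bound of the form obtained by Ai et al. (2024), applied to the $L$ largest leaves, gives $(L/n)^{2/5}+L^{-2/3}$ up to logarithms. This is at best $n^{-1/4}$. The optimal curves give $n^{-1/3}$ on the correct leaves, and (3) gives $n^{-2/5}$ up to logarithms.

## 5 Discussion

For a continuous dose, no single set of patient-level scores is rate-optimal for all subgroups. This does not count against the shallow trees fitted by Wang and Wang (2023), since with a bounded number of leaves the unavoidable loss is a constant factor. The loss matters when common and rare profiles appear in the same tree. In that case the bandwidth should be chosen during the search.

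Our results have several limits. The lower bounds concern the doses assigned on a given tree, and do not analyze a search that moves to different splits. The conclusion drawn from Theorem 3.2 is conditional on the hardness of junta detection. Theorem 4.1 assumes known smoothness, and Algorithm 1 does not guarantee a small optimization error $\eta$. We have not studied finite-sample performance or the propagation of error across several stages.

## Appendix

Let $\varphi(t)=(1-t^2)_+^{s+2}$ and $\varphi_{ba}(t)=\varphi\{(t-a)/b\}$. By scaling, there is $c_0\in(0,1/4]$, depending only on $\beta$, such that $4c_0b^\beta\varphi_{ba}\in\mathcal H$ for all $a$ and all $b\le1$. In every lower bound, $Y$ takes the values $\pm1$.

### A. Upper Bounds and Proposition 2.1

The variable $1\{X\in B_\ell\}YK_{ba}(A)$ has absolute mean at most $Cq_\ell$ and second moment at most $Cq_\ell/b$. Together with (1), this gives
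$$E\Big|\frac1n\sum_{i:X_i\in B_\ell}Y_iK_{ba}(A_i)-\Theta_\ell(a)\Big|\le Cq_\ell\{b^\beta+(1+nbq_\ell)^{-1/2}\}.\tag{4}$$
Maximizing estimated leaf values gives $\mathrm{Reg}\le2\sum_{a\in\mathcal A_0}\mathrm{Err}(a)$. A common $b$ in (4) proves the upper bound of Theorem 2.2. The choice $b=(1+nq_\ell)^{-1/(2\beta+1)}$ in leaf $\ell$ proves that of Proposition 2.1.

For the lower bound of Proposition 2.1 we use Assouad's argument. Put $b_\ell=\Delta(1+nq_\ell)^{-1/(2\beta+1)}$. For the error, take $\Delta=1$. For the regret, let $\Delta$ be the smallest grid spacing and take $a\in\mathcal A_0$. On $B_\ell$, let $\mu=\pm c_0b_\ell^\beta\varphi_{b_\ell a}$, with independent fair signs.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cnq_\ell b_\ell^{2\beta+1}\le C$. The two laws therefore satisfy $\int\min(dP,dP')\ge e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). For any decision, the losses in leaf $\ell$ under the two signs sum to at least $c_0q_\ell b_\ell^\beta$. Averaging over the signs and summing over the leaves proves the claim. ∎

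For a partition in $\mathcal T(\tau,M)$, any $m\ge2$ and any $\zeta>0$, grouping the leaves dyadically gives
$$\sum_\ell q_\ell(1+mq_\ell)^{-\zeta}\le Mm^{-\tau}+\sum_{0\le j<\log_2m}M(2^{j+1}/m)^\tau2^{-j\zeta}.\tag{5}$$
The right side is $O(m^{-\min(\tau,\zeta)})$, with an extra factor $\log m$ if $\tau=\zeta$. Taking $b=n^{-\tau/(\beta+\tau)}$, $m=nb$ and $\zeta=1/2$ proves the upper bound $\rho_n$ of Theorem 3.1. Taking $m=n$ and $\zeta=\alpha$ proves its known-leaves upper bound.

### B. Proofs of Theorem 2.2 and Corollary 2.3

We first hide the partition by mixing over rough functions of the covariates, in the spirit of Robins and Ritov (1997).

Fix $h_1,\dots,h_L\in\mathcal H$. In the *hidden-label experiment*, labels $\ell_i$ are drawn independently from $q$, independently of the covariates and doses, and $Y_i$ has mean $h_{\ell_i}(A_i)$. Leaf $\ell$ contains the patients with $\ell_i=\ell$, and its value is $q_\ell h_\ell$. The estimator sees only $\mathcal D$, which consists of $Z_1,\dots,Z_n$ and its own randomness.

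**Lemma B.1.** *The expected error or regret in this experiment is at most its supremum over $P\in\mathcal P$ and partitions with probabilities $q$.*

*Proof.* Divide $[0,1)$ into intervals of lengths $q_\ell$, and draw independent uniform shifts $R_1,\dots,R_m$. Assign $x$ to leaf $\ell$ if the fractional part of $mx_1+R_{\lceil mx_1\rceil}$ lies in interval $\ell$, and set $\mu(x,\cdot)=h_\ell$ there. Each realization gives a member of $\mathcal P$ and a partition with probabilities $q$.

Given covariates for which the integers $\lceil mX_{i1}\rceil$ are distinct, the labels are independent with law $q$. The supremum is therefore at least the expected loss in the hidden-label experiment restricted to this event. Let $m\to\infty$ and apply Fatou's lemma. ∎

*Lower bound of Theorem 2.2.* Let $\delta>0$ bound the worst-case expected error, and define $b$ by $c_0b^\beta=9\delta$. If $b>1$, the claim follows from $R_n(q)\le2$. Otherwise put
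$$f=c_0b^\beta\varphi_{ba},\qquad z_i=\hat\theta_i(a),\qquad \mathcal W=\{i:|A_i-a|\le b\},\qquad \bar z=\frac1n\sum_{i\in\mathcal W}|z_i|.$$

*Step 1: the curves place weight on $\mathcal W$.* Some set of leaves has total probability $w\in[1/3,2/3]$. Let $\omega(\ell)=1-w$ on this set and $\omega(\ell)=-w$ elsewhere. Then $\omega$ has mean zero and variance $v=w(1-w)\ge2/9$.

Take $h_\ell=\omega(\ell)f$. Each $Y_i$ is then a fair sign independent of $(X_i,A_i)$. Given $\mathcal D$, the labels are independent with probabilities $q_\ell\{1+Y_i\omega(\ell)f(A_i)\}$. Hence $E[\omega(\ell_i)\mid\mathcal D]=vY_if(A_i)$. Since $|\omega|\le1$,
$$\mathrm{Err}(a)\ge vf(a)-\frac1n\sum_i\omega(\ell_i)z_i,\qquad\text{so}\qquad E[\mathrm{Err}(a)\mid\mathcal D]\ge vf(a)(1-\bar z)_+.$$
As $vf(a)\ge2\delta$, Lemma B.1 gives $E(1-\bar z)_+\le1/2$. Thus $P(\bar z>1/4)\ge1/3$. Markov's inequality gives $P(|\mathcal W|\le8nb)\ge3/4$, so both events hold with probability at least $1/12$.

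*Step 2: this weight creates noise in every leaf.* Now take $h_\ell=0$. The law of $\mathcal D$ is unchanged, and the labels are independent of $\mathcal D$. Condition on $\mathcal D$ in the event just found, and fix $\ell$.

Let $\chi_i$ be $1\{\ell_i=\ell\}$ minus an independent copy. Symmetry and Jensen's inequality give
$$2nE|\hat\Theta_\ell(a)|\ge E\Big|\sum_iz_i\chi_i\Big|\ge E\Big|\sum_{i\in\mathcal W}|z_i|\chi_i\Big|\ge\frac{n\bar z}{|\mathcal W|}E\Big|\sum_{i\in\mathcal W}\chi_i\Big|,$$
where the last step averages over permutations of $\mathcal W$. The last sum has second moment $u=2q_\ell(1-q_\ell)|\mathcal W|$ and fourth moment at most $u+3u^2$. By Hölder's inequality, its absolute mean is at least $u/\sqrt{1+3u}$. Therefore
$$E[|\hat\Theta_\ell(a)|\mid\mathcal D]\ge\frac{q_\ell}{12\sqrt{1+48nbq_\ell}}.$$
Summing over $\ell$ and applying Lemma B.1 yields $\delta\ge c\sum_\ell q_\ell(1+nbq_\ell)^{-1/2}$. Since also $\delta=c_0b^\beta/9$, we obtain $\delta\ge cR_n(q)$. ∎

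*Proof of Corollary 2.3.* Put $m=n^{1/(2\beta+2)}$. The claimed price is $m^\alpha$, and $m^{\alpha+\beta}=n^\alpha$. With $b=1/m$ and $0\le t\le n$,
$$b^\beta(1+t)^\alpha\le2m^\alpha,\qquad(1+bt)^{-1/2}(1+t)^\alpha\le m^\alpha.$$
Thus $R_n\le3m^\alpha R_n^*$.

Conversely, take $\lfloor\sqrt n\rfloor$ leaves of probability $m/n$ and divide the remainder equally between two leaves. The small leaves have total probability of order $m^{-\beta}$, so $R_n^*\asymp n^{-\alpha}$. If $b\ge1/m$, the bias term is at least $m^{-\beta}$. If $b<1/m$, the small leaves contribute at least $cm^{-\beta}$. Hence $R_n\ge cm^{-\beta}$. ∎

### C. Lower Bound of Theorem 3.1

The main step is an inequality for arbitrary weights. Fix $z\in\mathbb R^n$. For $y\in[-1/2,1/2]^n$, let $\omega_i$ be signs with means $y_i$ and let $U_i$ be uniform on $[0,1)$, all independent. Define
$$S_j=\sum_iz_i\omega_i1\{U_i<2^{-j}\},\qquad e_j(y)=P(S_j\le0).$$

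**Lemma C.1.** *For every integer $j_0\ge2$ there is $c_1>0$ with the following property. Let $J>j_0$, $\delta>0$ and $u,v\in[-1/2,1/2]^n$. Suppose that $|u_i/\delta+v_i|\le1\{i\in\mathcal W\}$ for all $i$, where $|\mathcal W|\le c_12^J$. Then, for every $z$,*
$$\varepsilon:=e_{j_0}(u)+\sum_{j=j_0}^Je_j(v)\ge c_1.$$

*Proof.* Put
$$\kappa=\frac{2^{-3(j_0+1)/2}}{4\sqrt{19}},\qquad \nu=8(1+1/\kappa),\qquad c_1=\min\{\kappa^2,1/(23\nu)\}.$$
Note that $c_1<1/50$. Suppose that $\varepsilon<c_1$. Then $\sigma=\|z\|_2>0$.

*Step 1: there is substantial weight on $\mathcal W$.* For either $y=u$ or $y=v$, let $D=ES_{j_0}-S_{j_0}$. Then
$$2^{-j_0-1}\sigma^2\le ED^2\le\sigma^2,\qquad ED^4\le19\sigma^4.$$
Hölder's inequality gives $ED_+=E|D|/2\ge2\kappa\sigma$. By Cauchy–Schwarz, $ED_+\le\kappa\sigma+\sigma P(D\ge\kappa\sigma)^{1/2}$. Hence $P(D\ge\kappa\sigma)\ge\kappa^2>\varepsilon$, which forces $ES_{j_0}>\kappa\sigma$.

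It follows that $\sum_iz_iu_i>0$ and $G:=\sum_iz_iv_i>2^{j_0}\kappa\sigma$. Consequently,
$$\sum_{i\in\mathcal W}|z_i|\ge\sum_iz_i(u_i/\delta+v_i)>G.\tag{6}$$

*Step 2: typical sums shrink with the leaf.* From now on take $y=v$, and put $t_j=\nu2^{-j}G$. We have
$$E|S_{j_0}|\le2^{-j_0}G+\sigma\le t_{j_0}/8,\qquad \max_i|z_i|\le\sigma<t_{j_0}.$$
The function $\psi(x)=\min(x_+,1)$ is concave on $[0,\infty)$ and takes values in $[0,1]$. Hence, for all real $x,x'$,
$$2\psi\{(x+x')/2\}\ge\psi(x)+\psi(x')-1\{x<0\}-1\{x'<0\}.$$
The variable $S_j$ is the sum of two variables that each have the law of $S_{j+1}$, and $t_j=2t_{j+1}$. Taking expectations gives
$$E\psi(S_{j+1}/t_{j+1})\le E\psi(S_j/t_j)+e_{j+1}(v).$$
By induction, $P(S_j\ge t_j)\le1/8+\varepsilon\le1/4$ for $j_0\le j\le J$.

*Step 3: large weights are rare.* Let $H_j=\{i:|z_i|\ge t_j\}$, and choose $H\subset H_j$ of size $\min(|H_j|,2^{j-2})$. Let $R$ be the part of $S_j$ contributed by indices outside $H$. With probability at least $3/4$, no $i\in H$ has $U_i<2^{-j}$. Step 2 therefore gives $P(R<t_j)\ge1/2$.

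Consider the event that exactly one $i\in H$ has $U_i<2^{-j}$, and that this index has $z_i\omega_i<0$. It is independent of $R$ and has probability at least $|H|2^{-j}\cdot\frac14\cdot\frac34$. Together with $R<t_j$, it implies $S_j<0$. Thus
$$e_j(v)\ge\tfrac3{32}|H|2^{-j}.$$
Since $\varepsilon<3/128$, we must have $H=H_j$. Hence $t_j|H_j|\le11\nu Ge_j(v)$.

*Step 4: summation.* Every $|z_i|\ge t_J$ lies in $[t_j,2t_j)$ for some $j\in(j_0,J]$. Therefore
$$\sum_{i\in\mathcal W}|z_i|\le|\mathcal W|t_J+2\sum_{j=j_0}^Jt_j|H_j|\le\nu G(c_1+22\varepsilon)<G,$$
which contradicts (6). ∎

*The tree.* Fix $j_0\ge2$ with $2\sum_{j\ge j_0}2^{-j\tau}\le1$. Put $b=n^{-\tau/(\beta+\tau)}$, and let $J$ be the smallest integer with $c_12^J\ge8nb$. Then $b^\beta=\rho_n$ and $2^{-J\tau}\asymp\rho_n$. Take $n$ large enough that $J>j_0$ and $b$ is below the smallest grid spacing.

For $j_0\le j\le J$, take $\lceil2^{j(1-\tau)}\rceil$ cells of length $2^{-j}$. Their total length is less than one. Complete it to one by adding at most one cell of each length $2^{-j}$, $1\le j\le J$. Arranged in decreasing order of length, the cells form a dyadic partition of $[0,1)$.

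Split every cell $Q$ into two equally likely leaves $(Q,\omega)$, $\omega=\pm1$. The cells of length $2^{-j}$ have total length at most $3\cdot2^{-j\tau}$, so the leaves belong to $\mathcal T(\tau,M_\tau)$. For $j_0\le j\le J$, this total length is at least $2^{-j\tau}$.

*The outcome models.* Let $a_0$ and $a_1$ be the smallest and largest grid doses. Put $\delta=c_0b^\beta$ and
$$f_0(t)=\frac14\Big(t-\frac{a_0+a_1}2\Big),\qquad f_1=\delta(\varphi_{ba_1}-\varphi_{ba_0}-f_0).$$
Both functions lie in $\mathcal H$ and are bounded by $1/2$. On the grid, each has its unique maximum at $a_1$ and its unique minimum at $a_0$. These extremes are separated from the other grid values by at least $c$ for $f_0$, and by at least $3\delta/4$ for $f_1$.

For $d=0,1$, consider the hidden-label experiment with curve $\omega f_d$ on leaf $(Q,\omega)$. The law of $\mathcal D$ is the same in both experiments. Given $\mathcal D$, the cells and signs of the patients are all independent. The cells keep their prior law, and $E[\omega_i\mid\mathcal D]=Y_if_d(A_i)$.

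*The regret.* Put $z_i=\hat\theta_i(a_1)-\hat\theta_i(a_0)$ and $S_Q=\sum_{i\text{ in }Q}z_i\omega_i$. If both leaves of $Q$ receive their optimal doses, then (2) and the tie rule imply $S_Q>0$. Pruning cannot help, since it gives both leaves the same dose.

Let $F_{dj}$ be the fraction of cells of length $2^{-j}$ with $S_Q\le0$ in experiment $d$. The separation bounds and the total lengths of the cells give
$$\mathrm{Reg}_1\ge c\rho_nF_{1j_0},\qquad \mathrm{Reg}_0\ge c\rho_n\sum_{j=j_0}^JF_{0j}.\tag{7}$$

Set $u_i=Y_if_1(A_i)$ and $v_i=Y_if_0(A_i)$, so that $E[F_{1j}\mid\mathcal D]=e_j(u)$ and $E[F_{0j}\mid\mathcal D]=e_j(v)$. Let $\mathcal W$ contain the patients whose dose is within $b$ of $a_0$ or $a_1$. Then $|u_i/\delta+v_i|\le1\{i\in\mathcal W\}$, and $P(|\mathcal W|\le8nb)\ge1/2$. Lemma C.1, applied conditionally on $\mathcal D$, yields
$$E\Big[e_{j_0}(u)+\sum_{j=j_0}^Je_j(v)\Big]\ge c_1/2.\tag{8}$$
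By (7), one of the two experiments has expected regret at least $c\rho_n$. Lemma B.1 transfers this bound to $\mathcal P$.

For the known-leaves lower bound, use the same tree with $J=\lceil\log_2n\rceil$. It has
$$R_n^*(q)\ge\sum_{j=j_0}^J2^{-j\tau}(1+n2^{-j})^{-\alpha},$$
which is of the stated order. Proposition 2.1 completes the proof. ∎

### D. Proof of Theorem 3.2

We use an average-case reduction, as in Berthet and Rigollet (2013), and keep the notation of Appendix C.

*The test.* Take a batch of $n$ labelled points $(X_i,\omega_i)$. For each $d\in\{0,1\}$, simulate uniform doses and signs $Y_i$ with means $\omega_if_d(A_i)$. Run the curve estimator on the simulated trial to obtain $z$.

Fix $n^2$ disjoint blocks of $J$ coordinates. Each block, read as a binary expansion, assigns the patients to cells. Compute
$$F=F_{1j_0}+\sum_{j=j_0}^JF_{0j}$$
for each block, and let $\bar F\in[0,J]$ be the average over blocks. Average $\bar F$ over $n$ independent batches, and declare the labels random if the result exceeds $c_1/4$. This takes time $O(nT(n)+n^5)$. The final average has variance at most $J^2/n\to0$, so it suffices to bound $E\bar F$ in the two cases.

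*Random labels.* The law of $\mathcal D$ does not depend on $d$. Given $\mathcal D$, the signs are independent with means $Y_if_d(A_i)$. Thus (8) holds.

Fix a cell $Q$. Its membership vectors in $\{0,1\}^n$, one for each block, are independent and have independent Bernoulli$(|Q|)$ coordinates. For $m\ge2$ independent observations and a class of sets of VC dimension at most $k'$, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{k'\log m/m}$ (Devroye et al., 1996, Chapters 12 and 13). Half-spaces in $\mathbb R^n$ have VC dimension $n+1$, so with $m=n^2$ this bound is $C\sqrt{\log n/n}$.

Because the bound is uniform, it applies to the data-dependent half-space $\{x:\sum_iz_i\omega_ix_i\le0\}$. The true probability of this half-space, averaged over $\omega$ given $\mathcal D$, is the corresponding $e_j$. Hence
$$E\bar F\ge c_1/2-CJ\sqrt{\log n/n}=c_1/2-o(1).$$

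*Junta labels.* The simulated trials now belong to $\mathcal P$, with $\mu(x,a)=\omega(x)f_d(a)$. We may assume that exactly $k$ coordinates are relevant. All but at most $k$ blocks avoid them.

For such a block, split each cell on all $k$ relevant coordinates. The result is an axis-aligned tree in $\mathcal T(\tau,2^kM_\tau)$. Its height is at most $J+k$, which is below $\log_2n$ for large $n$.

Every cell contains a leaf with $\omega=1$. If all leaves of $Q$ receive their optimal doses, it follows again that $S_Q>0$. Thus (7) holds with $c$ replaced by $c2^{-k}$, and the assumed regret bound gives $EF=o(1)$ uniformly over these blocks and juntas. The remaining blocks contribute at most $kJ/n^2$. Therefore $E\bar F=o(1)$, and Chebyshev's inequality completes the proof. ∎

### E. Proof of Theorem 4.1

Condition on the working models. Suppressing the argument $x$,
$$E[\Gamma_i(a,b)\mid X_i=x]=\int K_{ba}\mu+\int K_{ba}(\mu-\hat\mu)(\pi-\hat\pi)/\hat\pi.$$
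By (1), this differs from $\mu(x,a)$ by at most $C(b^\beta+r_n)$. Also $|\Gamma_i|\le C/b$ and $E[\Gamma_i^2\mid X_i]\le C/b$.

There are at most $n|\mathcal A_0|(2N+1)^h$ triples $(B,a,b)$. For a leaf $B$, write $q$ and $\hat q$ for its true and empirical probabilities, $\Theta_B$ for its value, and $\bar\Gamma=n^{-1}\sum_{X_i\in B}\Gamma_i(a,b)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all triples satisfy
$$|\bar\Gamma-E\bar\Gamma|\le C\Big\{\sqrt{\frac{q\Lambda}{nb}}+\frac\Lambda{nb}\Big\},\qquad|\hat q-q|\le\frac q2+\frac{2\Lambda}n.$$

Put $D=qb^\beta+\Lambda/(nb^{\beta+1})$, and define $\hat D$ in the same way with $\hat q$. The second inequality gives $D\le5\hat D$ and $\hat D\le3D$. The first, together with the arithmetic-geometric mean inequality, gives $|\bar\Gamma-\Theta_B(a)|\le C_1(D+qr_n)$. Since $W=\bar\Gamma-\lambda\hat D$, every $\lambda\ge5C_1$ yields
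$$\Theta_B(a)-4\lambda D-C_1qr_n\le W(B,a,b)\le\Theta_B(a)+C_1qr_n.$$

Sum the upper bound over the leaves of $\hat g$ and the lower bound over the leaves of $g$, choosing the bandwidths of $g$ freely. This gives
$$V(g)-V(\hat g)\le4\lambda\sum_\ell\min_bD(q_\ell,b)+2C_1r_n+\eta.$$
Take $b=1$ if $q_\ell\le\Lambda/n$. Otherwise take $b$ within a factor of two of $\{\Lambda/(nq_\ell)\}^{1/(2\beta+1)}$. The first assertion follows.

For the second assertion, call a leaf heavy if $q_\ell>\Lambda/n$, and let $L_0$ be the number of heavy leaves. The other leaves have total probability at most $M(\Lambda/n)^\tau$. If $L_0=0$, this quantity is at least one and the claim is trivial.

Otherwise, collapse every maximal subtree without a heavy leaf into one leaf with an arbitrary dose. This lowers the value by at most $2M(\Lambda/n)^\tau$. Each resulting leaf is a child of an ancestor of a heavy leaf, so there are at most $hL_0$ of them. One with probability $q$ contributes at most $q+2\Lambda/n$ to the sum in the first assertion. Finally,
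$$\frac{L_0\Lambda}n\le\sum_{\ell\text{ heavy}}q_\ell^{1-\alpha}(\Lambda/n)^\alpha\le2\sum_\ell q_\ell(1+nq_\ell/\Lambda)^{-\alpha}.$$
Apply the first assertion to the collapsed tree, and use (5) with $m=n/\Lambda$ and $\zeta=\alpha$. ∎

## References

Ai, C., Fang, Y., and Xie, H. (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89.

Banerjee, M., Durot, C., and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics*, 47.

Bargagli-Stoffi, F. J., Pham, D., Kennedy, E. H., Shin, H., Greifer, N., Josey, K. P., and Nethery, R. C. (2026). Interpretable discovery of heterogeneous causal dose-response curves. arXiv:2611.30838.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

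Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31.

Blum, A., Furst, M., Kearns, M., and Lipton, R. J. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.

Carreira-Perpiñán, M. Á. and Tavallali, P. (2018). Alternating optimization of decision trees, with application to learning sparse oblique trees. *NeurIPS*.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Heinrich, C. (2014). The mode functional is not elicitable. *Biometrika*, 101.

Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.

Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society B*, 79.

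Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23.

Mossel, E., O'Donnell, R., and Servedio, R. A. (2004). Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Scott, C. and Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62.

Wang, C. and Wang, L. (2023). Non-greedy tree-based learning for estimating global optimal dynamic treatment decision rules with continuous treatment dosage. arXiv:2302.02015.

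Wang, L., Krishnamurthy, A., and Slivkins, A. (2024). Oracle-efficient pessimism: offline policy optimization in contextual bandits. *AISTATS*.

Zhou, Z., Athey, S., and Wager, S. (2023). Offline multi-action policy learning: generalization and optimization. *Operations Research*, 71.
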